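\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\IC{\mathbb{C}}
\def\IT{\mathbb{T}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\H{\mathcal{H}}
\def\M{\mathcal{M}}
\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Sylvester equations with arbitrary bounded coefficients]{Sylvester equations with arbitrary bounded coefficients: when singular values decay uniformly, and how fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

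\begin{abstract}
Let $A$ and $B$ be bounded Hilbert space operators, which need not be normal and whose spectra may overlap. We determine when a bound on the rank of $AX-XB$ forces the singular values of $X$ to decay, uniformly over $\|X\|\le 1$. A local condition on the essential spectra decides between two alternatives. Either right-hand sides of rank two already allow arbitrarily many singular values close to $\|X\|$, or the decay is exponential for every finite rank. In the second case, and for every rank $\nu\geq 2$, we compute the worst-case $\eps$-rank of $X$ up to $o(\log(1/\eps))$. It is $\nu\log(1/\eps)$ times a condenser capacity, plus the $\eps$-dimensions of two sets of eigenvectors. As applications, we answer a question of Clou\^atre, Klippenstein and Slevinsky in this uniform sense, and we obtain dimension-free decay for finite sections of banded operators satisfying the condition.
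\end{abstract}

\maketitle

\section{Introduction}

Discretizing a separable partial differential equation on a rectangle, or computing the Gramian of a control system, leads to a Sylvester equation
\[
AX-XB=C.
\]
Often $C$ has low rank while $X$ is too large to store, and numerical methods then depend on $X$ being close to a matrix of low rank. See \cite{BR,Sim} for surveys.

The standard explanation of this phenomenon uses rational functions. Let $\H$ and $\H'$ be complex Hilbert spaces, and let $A\in\B(\H')$ and $B\in \B(\H)$. We write
\[
\D_\nu=\D_\nu(A,B)=\{X\in\B(\H,\H'):\rank(AX-XB)\le\nu\}.
\]
The singular values of a bounded operator are $s_{n+1}(X)=\inf\{\|X-Y\|:\rank Y\le n\}$. Let $\R_k$ be the set of rational functions of degree at most $k$. The Zolotarev numbers of two sets $E,F\subset \IC$ are
\[
Z_k(E,F)=\inf_{r\in\R_k}\frac{\sup_{E}|r|}{\inf_{F}|r|}.
\]

\begin{theorem}[Beckermann and Townsend \cite{BT}]\label{T:BT}
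If $A$ and $B$ are normal matrices and $X\in\D_\nu$, then $s_{\ell+\nu k}(X)\le Z_k(\sigma(A),\sigma(B))\,s_\ell(X)$ for all $k,\ell\ge1$.
\end{theorem}

For non-normal coefficients one may replace the spectra by numerical ranges, pseudospectra or other $K$-spectral sets, at the cost of a constant \cite{BES,BT}. Baker, Embree and Sabino \cite{BES} showed that such estimates can be qualitatively wrong, since increasing the departure from normality may accelerate the decay. Clou\^atre, Klippenstein and Slevinsky \cite{CKS} posed the problem of finding conditions on two Hilbert space operators under which decay is forced. Using unitary dilations, they treated the case where $\|A\|=1$ and $B$ is self-adjoint with spectrum in $(1,\infty)$. They asked what can be said when $B$ is normal with spectrum inside the unit disc.

The general decay estimates known to us give only sufficient conditions, and they require disjoint spectra. A classical qualitative result suggests that less is needed. Call an operator \emph{left Fredholm} if it has closed range and finite-dimensional kernel. Let $\sigma_{le}(T)$ be the set of $z$ for which $T-z$ is not left Fredholm, and let $\sigma_{re}(T)=\{z:\bar z\in\sigma_{le}(T^*)\}$. If $\sigma_{le}(A)\cap\sigma_{re}(B)=\emptyset$, then compactness of $AX-XB$ implies that of $X$; see \cite{Fia,FL} for this circle of ideas. That statement gives no rate. Moreover, its hypothesis is not necessary in our problem: if $B=0$ and $A$ is any injective operator, then $\rank X=\rank(AX-XB)$. The correct condition is the following one.

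\begin{definition}\label{D:obs}
A point $\lambda\in\IC$ is \emph{persistent} for $T$ if there is no $m\geq0$ for which the restriction of $T-\lambda$ to $\overline{\ran (T-\lambda)^m}$ is left Fredholm. It is an \emph{obstruction} for the pair $(A,B)$ if at least one of the following holds:
\begin{enumerate}[{\rm (a)}]
\item $\lambda$ is persistent for $A$ and $\bar\lambda$ is persistent for $B^*$;
\item $\ker(A-\lambda)$ and $\ker(B-\lambda)^*$ are both infinite-dimensional.
\end{enumerate}
\end{definition}

Non-persistence is a variant, with closures, of the semi-B-Fredholm property of \cite{BS}. Outside Section \ref{S:zol}, we let $E$ and $F$ be the sets of non-isolated points of $\sigma_{le}(A)$ and $\sigma_{re}(B)$, respectively. Every obstruction lies in $\sigma_{le}(A)\cap\sigma_{re}(B)$, and we will see that every point of $E\cap F$ is an obstruction.

Our first result is a dichotomy valid for all bounded $A$ and $B$. If there is an obstruction, then $\D_2$ contains operators with arbitrarily many singular values arbitrarily close to the norm (Theorem \ref{T:nodecay}). If there is none, then there are $K,c>0$, depending only on $A$ and $B$, such that
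\begin{equation}\label{eq:decay}
s_{\ell+n}(X)\le Ke^{-cn/(\nu+1)}s_\ell(X),\qquad X\in\D_\nu,\quad \ell\ge1,\quad n,\nu\ge0
\end{equation}
(Theorem \ref{T:decay}). Thus any uniform decay on $\D_2$, however slow, implies exponential decay for every rank.

Our second result identifies the rate. The worst-case $\eps$-rank is
\[
N_\nu(\eps)=\inf\{n: s_{n+1}(X)\le\eps\|X\|\text{ for all }X\in\D_\nu\}.
\]
For a set $\V$ of vectors, let $\dim_\eps\V$ be the least dimension of a subspace that comes within distance $\eps$ of every element of $\V$. Consider the sets of unit eigenvectors
\begin{align*}
\V_A&=\{x:\|x\|=1,\ Ax=bx\text{ for some }b\in F\setminus\sigma_{le}(A)\},\\
\V_B&=\{y:\|y\|=1,\ B^*y=\bar ay\text{ for some }a\in E\setminus\sigma_{re}(B)\}.
\end{align*}
Theorem \ref{T:rate} states that if there is no obstruction and $\nu\ge2$, then as $\eps\to0$
\begin{equation}\label{eq:rate}
N_\nu(\eps)=\nu\cp(E,F)\log\frac1\eps+\dim_\eps\V_A+\dim_\eps\V_B+o\Big(\log\frac1\eps\Big).
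\end{equation}
Here $\cp$ is the condenser capacity. The first term is the one suggested by Theorem \ref{T:BT}. To leading order, the whole effect of non-normality is therefore carried by the two eigenvector terms, which do not depend on $\nu$.

The paper is organized as follows. Section \ref{S:zol} contains two lemmas on Zolotarev numbers, and Section \ref{S:prelim} recalls the Fredholm theory that we need. The dichotomy is proved in Section \ref{S:dich}, where we also show that rank two cannot be replaced by rank one. Section \ref{S:rate} proves \eqref{eq:rate}. The lower bound comes from lifting finite Cauchy-like matrices to $\D_\nu$ without increasing $\nu$. The upper bound applies rational interpolation, as in \cite{Webb,Wid}, to a contour integral built from generalized resolvents. The result is analogous to Halmos' theorem that an operator and its spectrum have the same capacity \cite{Hal}. Section \ref{S:app} gives applications, including one to matrices.

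\section{Zolotarev Numbers}\label{S:zol}

In this section, $E$ and $F$ are arbitrary disjoint compact subsets of $\IC$. The sequence $Z_k(E,F)$ is submultiplicative, and it is eventually less than $1$ by Runge's theorem. Hence there is a number $\cp(E,F)\in[0,\infty)$ such that
\begin{equation}\label{eq:cap}
\lim_{k\to\infty}Z_k(E,F)^{1/k}=\inf_{k\ge1}Z_k(E,F)^{1/k}=e^{-1/\cp(E,F)}.
\end{equation}
It is classically identified with the capacity of the condenser $(E,F)$ \cite{Gon}, but we only use \eqref{eq:cap}. It increases with the sets and vanishes if one of them is finite. We set it equal to $0$ if one of them is empty. For non-empty sets and any $\kappa>\cp(E,F)$, there are $d\ge1$ and $r\in\R_d$ with
\begin{equation}\label{eq:r}
|r|<1\ \text{ on }E,\qquad |r|>e^{d/\kappa}\ \text{ on }F.
\end{equation}

\begin{lemma}\label{L:derived}
Let $E'$ and $F'$ be the sets of non-isolated points of $E$ and $F$. Then $\cp(E,F)=\cp(E',F')$.
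\end{lemma}
\begin{proof}
If $E'$ or $F'$ is empty, both sides vanish. Otherwise, let $\kappa>\cp(E',F')$ and choose $r$ satisfying \eqref{eq:r} on $E'$ and $F'$. The inequalities hold on $E$ and $F$ outside finite sets $E_1\subset E$ and $F_1\subset F$ of isolated points. Replacing $r(z)$ by $r(z+h)$ for a suitable small $h$, we may also assume that $r$ has no pole in $E_1$ and no zero in $F_1$. The functions
\[
r(z)^k\prod_{a\in E_1}(z-a)\prod_{b\in F_1}(z-b)^{-1}
\]
show that $Z_{kd+m}(E,F)=O(e^{-kd/\kappa})$, where $m=|E_1|+|F_1|$. Thus $\cp(E,F)\le\kappa$.
\end{proof}

The next lemma uses the maximal volume argument of \cite{GT}.

\begin{lemma}\label{L:cauchy}
Assume that $\kappa=\cp(E,F)>0$. There is a constant $K$ such that, for each $k\ge0$, some Cauchy matrix $M=[(a_i-b_j)^{-1}]_{i,j=0}^k$ with $a_i\in E$ and $b_j\in F$ satisfies
\[
\|M\|\le K(k+1),\qquad \|M^{-1}\|\le K(k+1)e^{k/\kappa}.
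\]
\end{lemma}
\begin{proof}
Let $\Delta_k$ be the largest modulus of a $k\times k$ Cauchy determinant with nodes in $E$ and $F$, where $\Delta_0=1$. It is positive because both sets are infinite. Take extremal nodes $a_i,b_i$ and put $r(z)=\prod_{i=1}^k(z-a_i)/(z-b_i)$. By Cauchy's determinant formula, adjoining nodes $a$ and $b$ multiplies the modulus of the determinant by $|r(a)|/(|r(b)||a-b|)$. With $L=\operatorname{diam}(E\cup F)$, it follows from \eqref{eq:cap} that
\[
\Delta_{k+1}/\Delta_k\ge Z_k(E,F)/L\ge e^{-k/\kappa}/L.
\]
Let $M$ attain $\Delta_{k+1}$. The entries of $M^{-1}$ are bounded by $\Delta_k/\Delta_{k+1}$, by Cramer's rule. Those of $M$ are bounded by $1/\operatorname{dist}(E,F)$.
\end{proof}

\section{Operator theoretic preliminaries}\label{S:prelim}

We write $x^*$ for the functional $\langle\,\cdot\,,x\rangle$. A cycle \emph{surrounds} a compact set $\Sigma$ in an open set $O$ if it lies in $O\setminus\Sigma$, has winding number $1$ on $\Sigma$, and has winding number $0$ off $O$. Such a cycle exists whenever $\Sigma\subset O$.

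\subsection{Left Fredholm operators}

Let $\Sigma_l(T)$ be the complement of the set of points having a neighbourhood on which $T-z$ is left Fredholm and $\dim\ker(T-z)$ is constant. This is a compact set lying between $\sigma_{le}(T)$ and $\sigma(T)$, and it is non-empty unless $T$ acts on the zero space. Put $\Sigma_r(T)=\{z:\bar z\in\Sigma_l(T^*)\}$. We use three standard facts. For the first two see \cite{Kato,Mul}. The third is a case of Shubin's theorem \cite{Shu}; see also \cite{LR,Mul}.

\begin{enumerate}[{\rm (F1)}]
\item An operator is left Fredholm if and only if it is bounded below on a closed subspace of finite codimension. Products of left Fredholm operators are left Fredholm. A small perturbation of a left Fredholm operator is left Fredholm, and its kernel has no larger dimension.
\item If $T$ is left Fredholm, then $\dim\ker(T-z)$ is constant for small $z\neq0$. If in addition $\ker T\subset\ran T^j$ for all $j$, then the constant is $\dim\ker T$.
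\item There is a holomorphic operator function $R_T$ on $\IC\setminus\Sigma_l(T)$ such that $(z-T)R_T(z)(z-T)=z-T$.
\end{enumerate}

By (F2), the non-isolated points of $\Sigma_l(T)$ lie in $\sigma_{le}(T)$.

\begin{lemma}\label{L:remove}
Assume that $\lambda$ is not persistent for $T$. Then there is $m\ge0$ such that the restriction $T_1$ of $T$ to $\M=\overline{\ran(T-\lambda)^m}$ satisfies $\Sigma_l(T_1)=\Sigma_l(T)\setminus\{\lambda\}$. In particular, $\lambda$ is not an accumulation point of $\Sigma_l(T)$.
\end{lemma}
\begin{proof}
Take $\lambda=0$. For any $m$, the operator induced by $T$ on the quotient by $\M$ is nilpotent. Hence, for $z\ne0$, the operators $T-z$ and $T_1-z$ have the same kernel, and one is left Fredholm exactly when the other is.

Choose $m_0$ such that the restriction $T_0$ of $T$ to $\overline{\ran T^{m_0}}$ is left Fredholm. Each $\ran T_0^j$ is closed, so it equals $\overline{\ran T^{m_0+j}}$. The finite-dimensional spaces $\ker T_0\cap\ran T_0^j$ decrease, so they are constant from some $j_0$ on. For $m=m_0+j_0$, the operator $T_1$ is left Fredholm and $\ker T_1\subset\ran T_1^j$ for all $j$. By (F2), $0\notin\Sigma_l(T_1)$.
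\end{proof}

It follows that every point of $E\cap F$ is an obstruction of type (a). It also follows that
\begin{equation}\label{eq:finite}
\Sigma_l(A)\cap\Sigma_r(B)\text{ is finite if $(A,B)$ has no obstruction,}
\end{equation}
since each point of this compact set is then isolated in $\Sigma_l(A)$ or in $\Sigma_r(B)$.

\subsection{Generalized resolvents}

Let $R_A$ be given by (F3). For the right coefficient we always use $R_B(z)=R_{B^*}(\bar z)^*$, which is holomorphic off $\Sigma_r(B)$. Put
\[
P(z)=I-R_A(z)(z-A),\qquad Q(z)=I-(z-B)R_B(z).
\]
Then $P(z)$ is an idempotent with range $\ker(A-z)$, and $Q(z)^*$ is an idempotent with range $\ker(B-z)^*$. For large $|z|$, the functions $R_A$ and $R_B$ are the usual resolvents, and $P=Q=0$. Deforming to a large circle, we find that
\begin{equation}\label{eq:calc}
\frac1{2\pi i}\oint_\Gamma p(z)R_A(z)\,dz=p(A)
\end{equation}
for every polynomial $p$ and every cycle $\Gamma$ surrounding $\Sigma_l(A)$. The same holds for $B$ and $\Sigma_r(B)$.

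Near a point $z_0\notin\Sigma_l(A)$, the operator $G(z)=P(z)P(z_0)+(I-P(z))(I-P(z_0))$ is invertible, and
\begin{equation}\label{eq:frame}
P(z)=P(z)P(z_0)G(z)^{-1}.
\end{equation}
Hence the Taylor coefficients of $P$ have finite rank. Moreover, requiring $x^*P(z)$ to vanish to order $j$ at $z_0$ imposes at most $j\rank P(z_0)$ linear conditions on $x$.

\subsection{Sylvester equations}

Taking adjoints maps $\D_\nu(A,B)$ onto $\D_\nu(B^*,A^*)$ and conjugates the obstructions. We use this to exchange the roles of the coefficients.

For operators $Y$ and $Y'$ depending on $X\in\D_\nu$, we write $Y\equiv Y'$ if $\rank(Y-Y')\le m(\nu+1)$ for an integer $m$ independent of $X$ and $\nu$. For instance, a telescoping sum gives $p(A)X\equiv Xp(B)$ for each fixed polynomial $p$.

\section{A dichotomy for Sylvester equations}\label{S:dich}

We first show that an obstruction rules out uniform decay. Approximate eigenvectors easily give partial isometries $X$ for which $AX-XB$ has small norm. To obtain small rank, we place all these vectors near one Krylov sequence and use a Bezoutian.

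\begin{theorem}\label{T:nodecay}
Let $A\in\B(\H')$ and $B\in\B(\H)$, and assume that $(A,B)$ has an obstruction. Then for all $n\ge1$ and $\delta>0$ there is $X\in\D_2$ of finite rank with $\|X\|=1$ and $s_n(X)>1-\delta$.
\end{theorem}
\begin{proof}
After a common translation and scaling, the obstruction is $0$ and $\|A\|,\|B\|\le1$. In case (b), a partial isometry $X$ of rank $n$ with initial space in $\ker B^*$ and range in $\ker A$ satisfies $AX=0=XB$.

Assume that (a) holds. A dense subspace meets every closed subspace of finite codimension densely. So by (F1), for each $j$ there are unit vectors $x\in\ran A^j$, orthogonal to any given finite set, with $\|Ax\|$ arbitrarily small. The same is true for $B^*$.

Fix a large $\tau>1$. We choose numbers $c_j\geq1$ and vectors $f_j,g_j$ in the order $j=n-1,\dots,0$. Put $c_{n-1}=1$. For $j<n-1$, choose $c_j$ so large that
\[
c_j\ge\tau^nc_{j+1}^2,\qquad c_j\ge\tau c_i\max(\|f_i\|,\|g_i\|)\quad\text{for all }i>j.
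\]
Once $c_j$ is fixed, choose $f_j$ and $g_j$ so that $x_j=A^jf_j$ and $y_j=B^{*j}g_j$ are unit vectors, orthogonal to the previous $x_i$ and $y_i$ respectively, with $\|Ax_j\|,\|B^*y_j\|\le1/(\tau c_j)$. Put $f=\sum c_if_i$ and $g=\sum c_ig_i$. In
\[
A^jf-c_jx_j=\sum_{i<j}c_iA^{j-i}x_i+\sum_{i>j}c_iA^jf_i
\]
every summand has norm at most $c_j/\tau$. Thus, with implied constants depending only on $n$,
\begin{equation}\label{eq:krylov}
A^jf=c_j\big(x_j+O(1/\tau)\big),\qquad B^{*j}g=c_j\big(y_j+O(1/\tau)\big),\qquad 0\le j<n.
\end{equation}
Define
\[
p(z)=\sum_{i=0}^{n-1}\frac{z^{i+1}}{\tau^{i}c_i},\qquad q(z)=\sum_{j=0}^{n-1}\frac{\tau^jz^j}{c_j},\qquad \frac{p(z)q(w)-q(z)p(w)}{z-w}=\sum_{a,b=0}^{n-1}\beta_{ab}z^aw^b,
\]
and let
\begin{equation}\label{eq:bez}
X=\sum_{a,b}\beta_{ab}A^afg^*B^b.
\end{equation}
Then $AX-XB=p(A)fg^*q(B)-q(A)fg^*p(B)$, so $X\in\D_2$.

The $i$th term of $p$ and the $j$th term of $q$ contribute
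\[
\frac{\tau^{j-i}}{c_ic_j}\cdot\frac{z^{i+1}w^j-z^jw^{i+1}}{z-w}.
\]
Up to sign, the last fraction is a sum of distinct monomials $z^aw^b$ with $a+b=i+j$. By \eqref{eq:krylov}, each of them contributes to $X$ a term of norm $O(\tau^{j-i}c_ac_b/(c_ic_j))$. There are three cases.
\begin{itemize}
\item If $i=j$, the only monomial is $z^jw^j$, and the term is $x_jy_j^*+O(1/\tau)$.
\item If $i>j$, then $j\le a,b\le i$. Either $\{a,b\}=\{i,j\}$, or $c_ac_b\le c_{j+1}^2\le c_j$. In both cases $c_ac_b\le c_ic_j$, and the term is $O(1/\tau)$.
\item If $i<j$, then $i<a,b<j$. Hence $c_ac_b\le c_{i+1}^2\le\tau^{-n}c_i$, and the term is $O(1/\tau)$.
\end{itemize}
Therefore $X$ is within $O(1/\tau)$ of the rank $n$ partial isometry $\sum x_jy_j^*$. It remains to take $\tau$ large and normalize.
\end{proof}

In the absence of an obstruction, we can pass to an equation for which the two sets in \eqref{eq:finite} are disjoint. It will matter in Section \ref{S:rate} that $\nu$ does not increase.

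\begin{lemma}\label{L:reduce}
Assume that $(A,B)$ has no obstruction. Then there are restrictions $A_0$ of $A$ and $B_0^*$ of $B^*$ to closed invariant subspaces, and bounded operators $S_1,T_1,S_2,T_2$, with the following properties.
\begin{enumerate}[{\rm (a)}]
\item The sets $\Sigma_l(A_0)$ and $\Sigma_r(B_0)$ are disjoint. They are obtained from $\Sigma_l(A)$ and $\Sigma_r(B)$ by deleting finitely many isolated points.
\item For $X\in\D_\nu(A,B)$, the operator $X_0=S_1XT_1$ lies in $\D_\nu(A_0,B_0)$, and $X\equiv S_2X_0T_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Restricting $A$ or $B^*$ to an invariant subspace creates no obstruction, by (F1). By \eqref{eq:finite} and induction, it suffices to remove one point of $\Sigma_l(A)\cap\Sigma_r(B)$. Translating and taking adjoints if necessary, we may assume that this point is $0$ and that it is not persistent for $A$.

Let $m$, $\M$ and $A_1=A|_\M$ be given by Lemma \ref{L:remove}, and put $L=-R_{A_1}(0)$. The operator $A^mX$ maps into $\M$, and $A_1(A^mX)-(A^mX)B=A^m(AX-XB)$ has rank at most $\nu$. It remains to prove that
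\begin{equation}\label{eq:recover}
X\equiv L^mA^mX.
\end{equation}
Since $0$ is not an obstruction of type (b), one of $\ker B^*$ and $\ker A$ is finite-dimensional.

Assume first that $\ker B^*$ is finite-dimensional, and let $\Pi$ be the orthogonal projection onto $\M$. Then $(I-\Pi)XB^m\equiv(I-\Pi)A^mX=0$. As $\overline{\ran B^m}$ has finite codimension, $X\equiv\Pi X$. Since $LA_1-I$ has finite rank, we obtain $L^mA^mX\equiv L^mA_1^m\Pi X\equiv\Pi X\equiv X$.

Assume now that $\ker A$ is finite-dimensional. Let $\Omega$ be the component of $\IC\setminus\Sigma_l(A_1)$ containing $0$. There is a non-empty open set $\Omega_0\subset\Omega$ on which $\ran(z-B)$ has codimension at most some fixed integer $k$. This is clear if $\Omega$ is unbounded. Otherwise $\partial\Omega$ is an infinite subset of $\Sigma_l(A)$. By \eqref{eq:finite} it contains a point outside $\Sigma_r(B)$, and we intersect $\Omega$ with a small disc about that point.

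Put $J(z)=I-(z-A_1)R_{A_1}(z)$, so that $J(z)(z-A_1)=0$. For any $Y\in\B(\H,\M)$ we have
\[
J(z)Y(z-B)=J(z)(A_1Y-YB).
\]
Thus $\rank J(z)Y\le\rank(A_1Y-YB)+k$ on $\Omega_0$. A rank bound is expressed by the vanishing of holomorphic minors, so it extends to all of $\Omega$. Taking $z=0$, we see that
\begin{equation}\label{eq:divide}
A_1Y\equiv YB\quad\text{implies}\quad Y\equiv A_1LY.
\end{equation}
Suppose that $A^{j+1}X\equiv Y$, where $Y$ maps into $\M$. Then $A_1Y\equiv YB$, so \eqref{eq:divide} gives $A(A^jX-LY)\equiv0$. Since $\ker A$ is finite-dimensional, $A^jX\equiv LY$. Starting from $Y=A^mX$ and repeating this step $m$ times proves \eqref{eq:recover}.
\end{proof}

\subsection{Decay of singular values}

We can now prove the other half of the dichotomy. The proof of Theorem \ref{T:BT} compares $X$ with $r(A)Xr(B)^{-1}$. Here the poles of $r$ may lie in $\sigma(A)$, so we need a substitute for $r(A)$.

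\begin{theorem}\label{T:decay}
Let $A\in\B(\H')$ and $B\in\B(\H)$, and assume that $(A,B)$ has no obstruction. Then there are $K,c>0$ such that
\[
s_{\ell+n}(X)\le Ke^{-cn/(\nu+1)}s_\ell(X)
\]
for all $\nu,n\ge0$, all $\ell\ge1$ and all $X\in\D_\nu$.
\end{theorem}
\begin{proof}
In the notation of Lemma \ref{L:reduce}, there is an integer $m$ such that $s_{j+m(\nu+1)}(X)\le\|S_2\|\|T_2\|s_j(X_0)$ and $s_j(X_0)\le\|S_1\|\|T_1\|s_j(X)$ for all $j$. So we may assume that $\Sigma_l(A)$ and $\Sigma_r(B)$ are disjoint, and that the spaces are non-zero.

By \eqref{eq:r}, there are $\theta>1$ and a rational function $r$ with $|r|<1$ on $\Sigma_l(A)$ and $|r|>\theta$ on $\Sigma_r(B)$. Let $\Gamma_1$ surround $\Sigma_l(A)$ in $\{|r|<1\}$, and let $\Gamma_2$ surround $\Sigma_r(B)$ in $\{|r|>\theta\}$. Fix $k$ so large that
\[
L_1=\frac1{2\pi i}\oint_{\Gamma_1}r^kR_A\,dz,\qquad L_2=\frac1{2\pi i}\oint_{\Gamma_2}r^{-k}R_B\,dz
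\]
satisfy $\|L_1\|\|L_2\|\le1/2$. Write $r^k=p/q$ with coprime polynomials, and put $\tilde q(z,w)=(q(z)-q(w))/(z-w)$. Then
\[
r(z)^kR_A(z)q(A)=p(z)R_A(z)-r(z)^k\tilde q(z,A)+r(z)^kP(z)\tilde q(z,A).
\]
Integrate over $\Gamma_1$. The first term gives $p(A)$ by \eqref{eq:calc}, and the second gives $0$ by Cauchy's theorem. The third term is meromorphic off $\Sigma_l(A)$ and vanishes near infinity. Up to sign, it therefore gives the sum of its residues at the zeros of $q$, which has finite rank by \eqref{eq:frame}. Hence $L_1q(A)\equiv p(A)$. In the same way, $p(B)L_2\equiv q(B)$.

Put $Y=XL_2$. Then $p(A)Y\equiv Xp(B)L_2\equiv Xq(B)\equiv q(A)X$. Choose polynomials $u,v$ with $up+vq=1$, and let $W=u(A)X+v(A)Y$. The previous relation yields $q(A)W\equiv Y$ and $p(A)W\equiv X$. Consequently,
\[
L_1XL_2=L_1Y\equiv L_1q(A)W\equiv p(A)W\equiv X.
\]
So there is an integer $m'$ with $s_{\ell+m'(\nu+1)}(X)\le s_\ell(L_1XL_2)\le\frac12s_\ell(X)$ for all $\ell$. Iterating this inequality completes the proof.
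\end{proof}

\subsection{An example}

Rank two is the least rank for which Theorem \ref{T:nodecay} holds.

\begin{example}\label{E:rankone}
Let $A$ be multiplication by $z$ on the Hardy space $H^2$, and let $B$ be multiplication by the variable on $L^2[0,1]$. Then $1\in E\cap F$ is an obstruction, but we claim that $\D_1=\{0\}$. Suppose that $AX-XB=uv^*$, and let $k_z$ be the Szeg\H{} kernel\footnote{That is, the reproducing kernel of $H^2$.} at $z\in(0,1)$. Then $(z-B)X^*k_z=\overline{u(z)}v$. On a compact interval $I\subset(0,1)$ free of zeros of $u$, the integral $\int_0^1|v(s)|^2|z-s|^{-2}ds$ is therefore bounded in $z$. Integrating over $z\in I$ shows that $v=0$ almost everywhere on $I$. Hence $u=0$ or $v=0$. Since $B$ has no eigenvalues, $X^*k_z=0$ for all $z\in(0,1)$, and so $X=0$.
\end{example}

\section{The rate of decay}\label{S:rate}

The lower bound rests on the next lemma. It lifts a matrix equation with diagonal coefficients along approximate eigenvectors, without increasing the rank of the right-hand side.

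\begin{lemma}\label{L:lift}
Let $\nu\ge2$, and let $a_1,\dots,a_n,b_1,\dots,b_n$ be $2n$ distinct complex numbers. Put $D_a=\diag(a_i)$ and $D_b=\diag(b_i)$, and let $M\in\D_\nu(D_a,D_b)$. Let $U_m:\IC^n\to\H'$ and $V_m:\IC^n\to\H$ be bounded sequences with
\[
\|AU_m-U_mD_a\|\to0,\qquad\|V_m^*B-D_bV_m^*\|\to0.
\]
Then the distance from $U_mMV_m^*$ to $\D_\nu(A,B)$ tends to $0$.
\end{lemma}
\begin{proof}
Write $D_aM-MD_b=\sum_{s=1}^\nu u_sv_s^*$. The entries of $M$ are polynomials in those of $u_s$ and $v_s^*$. Consider the condition that $M$ be invertible and that
\[
k^*=v_1^*M^{-1}\quad\text{and}\quad l=M^{-1}u_2
\]
have no zero entry. This is the non-vanishing of a polynomial in the same variables. It holds when $u_1,u_2,v_1,v_2$ all equal $\mathbf 1=(1,\dots,1)^T$ and the other vectors vanish. Indeed, $M$ is then twice a Cauchy matrix, so $M^{-1}$ has no zero entry, and neither does $M^{-1}D_a-D_bM^{-1}=2(M^{-1}\mathbf1)(\mathbf1^*M^{-1})$. The condition therefore holds on a dense set. As $U_m$ and $V_m$ are bounded, we may assume that it holds for $M$.

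Let $\omega(z)=\prod_j(z-a_j)$ and $\omega_i(z)=\omega(z)/(z-a_i)$. Define
\[
h_m=\sum_j\frac{U_me_j}{\bar k_j\,\omega_j(a_j)},\qquad \tilde U_me_i=\bar k_i\,\omega_i(A)h_m,\qquad f_m=\omega(A)h_m.
\]
Then $A\tilde U_m-\tilde U_mD_a=f_mk^*$ exactly. Since $(\omega_i(A)-\omega_i(a_j))U_me_j\to0$ and $\omega_i(a_j)=0$ for $j\ne i$, we also have $\|\tilde U_m-U_m\|\to0$. Similarly, there are $\tilde V_m$ and $g_m$ with $\tilde V_m^*B-D_b\tilde V_m^*=lg_m^*$ and $\|\tilde V_m-V_m\|\to0$. Omitting the index $m$, the operator $X=\tilde UM\tilde V^*$ satisfies
\begin{align*}
AX-XB&=\tilde U(D_aM-MD_b)\tilde V^*+fk^*M\tilde V^*-\tilde UMlg^*\\
&=(\tilde Uu_1+f)(\tilde Vv_1)^*+\tilde Uu_2(\tilde Vv_2-g)^*+\sum_{s=3}^\nu\tilde Uu_s(\tilde Vv_s)^*.
\end{align*}
This has rank at most $\nu$.
\end{proof}

\begin{theorem}\label{T:rate}
Let $A\in\B(\H')$ and $B\in\B(\H)$, assume that $(A,B)$ has no obstruction, and let $\nu\ge2$. Then $\dim_\eps\V_A$ and $\dim_\eps\V_B$ are $O(\log(1/\eps))$, and
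\[
N_\nu(\eps)=\nu\cp(E,F)\log\frac1\eps+\dim_\eps\V_A+\dim_\eps\V_B+o\Big(\log\frac1\eps\Big)\qquad\text{as }\eps\to0.
\]
\end{theorem}
\begin{proof}
Put $t=\log(1/\eps)$ and $\kappa=\cp(E,F)$. The letter $K$ denotes constants independent of $\eps$ and $X$. By \eqref{eq:finite}, the sets
\[
E_0=E\setminus\Sigma_r(B),\qquad F_0=F\setminus\Sigma_l(A)
\]
differ from $E$ and $F$ by finite sets. We redefine $\V_A$ and $\V_B$ using only $b\in F_0$ and $a\in E_0$. This discards finitely many finite-dimensional eigenspaces, so it changes the $\eps$-dimensions by $O(1)$.

\medskip
\noindent\emph{Step 1: blocks for the lower bound.} Fix non-negative integers $n_A\le\dim_\eps\V_A$ and $n_B\le\dim_\eps\V_B$. Let $w_j$ be the supremum of the $j$-dimensional volumes spanned by $j$ elements of $\V_A$, with $w_0=1$. For $1\le j\le n_A$, no subspace of dimension $j-1$ approximates $\V_A$ within $\eps$, so $w_j\ge\eps w_{j-1}$. Choose $n_A$ elements spanning a volume greater than $w_{n_A}/2$. Each has distance greater than $\eps/2$ from the span of the others. Thus the operator $G_A:\IC^{n_A}\to\H'$ with these columns has its $n_A$ singular values between $\eps/(2\sqrt{n_A})$ and $\sqrt{n_A}$. Construct $G_B:\IC^{n_B}\to\H$ from $\V_B$ in the same way.

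If $\kappa>0$, let $M_1,\dots,M_\nu$ be copies of the matrix in Lemma \ref{L:cauchy} with $k=\lfloor\kappa t\rfloor$. If $\kappa=0$, omit these matrices. Let $n$ be the sum of their sizes and of $n_A$ and $n_B$, so that
\begin{equation}\label{eq:n}
n\ge\nu\kappa t+n_A+n_B.
\end{equation}
We may assume that $n\geq 1$. The $n$ singular values of all these blocks lie between $\eps/(Kn)$ and $Kn$.

We now perturb the data slightly, keeping these bounds with a larger $K$. Points of $E$ and $F$ are accumulation points of $\sigma_{le}(A)$ and $\sigma_{re}(B)$. Also, an eigenvector $x$ of $A$ with eigenvalue outside $\Sigma_l(A)$ extends to the continuous family of eigenvectors $P(z)x$. The same holds for $B^*$, using $Q(z)^*$. We may therefore arrange that the following points are all distinct:
\begin{itemize}
\item the nodes $a_i\in\sigma_{le}(A)$ and $b_i\in\sigma_{re}(B)$ of the matrices $M_s$;
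\item points $b_i\in\sigma_{re}(B)\setminus\Sigma_l(A)$, which are the eigenvalues of the columns of $G_A$;
\item points $a_i\in\sigma_{le}(A)\setminus\Sigma_r(B)$, whose conjugates are the eigenvalues of the columns of $G_B$.
\end{itemize}
Here the indices $1,\dots,n$ are divided among the blocks. Let $\delta>0$ be small. For an index belonging to $G_A$, put $a_i=b_i+\delta^2$ and move the column to a nearby vector in $\ker(A-a_i)$. For an index belonging to $G_B$, put $b_i=a_i-\delta^2$ and move the column to a nearby vector in $\ker(B-b_i)^*$. We now have $2n$ distinct nodes.

\medskip
\noindent\emph{Step 2: the lower bound.} Define $\xi_i\in\IC^\nu$ to be $e_s$ if $i$ belongs to $M_s$, and $\delta e_1$ otherwise. The matrix
\[
M(\delta)=\Big[\frac{\langle\xi_i,\xi_j\rangle}{a_i-b_j}\Big]_{i,j=1}^n
\]
lies in $\D_\nu(D_a,D_b)$. As $\delta\to0$, it tends to $M(0)=M_1\oplus\dots\oplus M_\nu\oplus I_{n_A}\oplus I_{n_B}$.

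Define $U:\IC^n\to\H'$ as follows. At the indices of $G_A$ we use the columns of $G_A$. At every other index we have $a_i\in\sigma_{le}(A)$. By (F1), we may take the remaining columns to be orthonormal and orthogonal to $\ran G_A$, with $\|(A-a_i)Ue_i\|$ as small as we please. Define $V:\IC^n\to\H$ likewise from $B^*$, the points $\bar b_i$ and $G_B$. Then $\|U\|,\|V\|\le2\sqrt n$. By orthogonality, the non-zero singular values of $UM(0)V^*$ are those of $M_1,\dots,M_\nu,G_A,G_B$ taken together. We first fix $\delta$ small enough, and then apply Lemma \ref{L:lift} to $M(\delta)$. This yields a non-zero $X\in\D_\nu$ with
\[
s_n(X)\ge\frac{\eps}{Kn^2}\|X\|.
\]
Comparison with Theorem \ref{T:decay} for $\ell=1$ shows that $n=O(t)$, whatever the choice of $n_A$ and $n_B$. Hence both $\eps$-dimensions are finite and $O(t)$, and we may take $n_A$ and $n_B$ equal to them. Theorem \ref{T:decay} also provides $n'=O(\log t)$ such that $s_{n-n'}(X)>\eps\|X\|$ if $n'<n$. In all cases $N_\nu(\eps)\ge n-n'$, so \eqref{eq:n} gives
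\[
N_\nu(\eps)\ge\nu\kappa t+\dim_\eps\V_A+\dim_\eps\V_B-O(\log t).
\]

\medskip
\noindent\emph{Step 3: splitting the solution.} Fix $0<\eta<1$, and allow $K$ to depend on $\eta$. We will find $\gamma$, independent of $\eta$ and $\eps$, such that every $X\in\D_\nu$ with $\|X\|\le1$ satisfies
\begin{equation}\label{eq:goal}
s_{n+1}(X)\le K\eps^{1-\eta}\quad\text{for some }n\le\nu\kappa t+\dim_\eps\V_A+\dim_\eps\V_B+\gamma\eta t+K.
\end{equation}
By Theorem \ref{T:decay}, increasing $n$ by at most $(\nu+1)\eta t/c+K$ then brings the singular value below $\eps$. Since $\eta$ is arbitrary, this will complete the proof.

By Lemma \ref{L:reduce}(b), it suffices to prove \eqref{eq:goal} for $X\in\D_\nu(A_0,B_0)$. From now on $R_A,R_B,P,Q$ refer to the pair $(A_0,B_0)$, and we write $\Sigma_A=\Sigma_l(A_0)$ and $\Sigma_B=\Sigma_r(B_0)$. We may assume that these disjoint sets are non-empty. Removing the isolated points of $\Sigma_A$ twice leaves a subset of $E$, and similarly for $\Sigma_B$ and $F$. Hence $\cp(\Sigma_A,\Sigma_B)\le\kappa$ by Lemma \ref{L:derived}. Moreover, $F_0\subset\Sigma_B$, the difference $\Sigma_B\setminus F_0$ is countable, and for $b\in F_0$ the unit vectors of $\ran P(b)$ belong to $\V_A$. The analogous statements hold for $E_0$.

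Put $C=A_0X-XB_0=X(z-B_0)-(z-A_0)X$. Then
\[
R_ACR_B=R_AX(I-Q)-(I-P)XR_B
\]
off $\Sigma_A\cup\Sigma_B$. Let $\Gamma$ surround $\Sigma_B$ in $\IC\setminus\Sigma_A$. Since $\oint_\Gamma R_A\,dz=0$ and $\oint_\Gamma R_B\,dz=2\pi iI$, we obtain $X=-X_1+X_2-X_3$, where
\[
X_1=\frac1{2\pi i}\oint_\Gamma R_ACR_B\,dz,\qquad X_2=\frac1{2\pi i}\oint_\Gamma PXR_B\,dz,\qquad X_3=\frac1{2\pi i}\oint_\Gamma R_AXQ\,dz.
\]
Each integral is independent of the choice of $\Gamma$. We estimate them separately, using the fact that $s_{j+1}(Y)\le\delta$ whenever $\|x^*Y\|\le\delta$ for all unit vectors $x$ in a closed subspace of codimension at most $j$.

\medskip
\noindent\emph{Step 4: the term $X_1$.} By \eqref{eq:r}, choose $r\in\R_d$ with $|r|<1$ on $\Sigma_A$ and $|r|>e^{d/(\kappa+\eta)}$ on $\Sigma_B$. Take $\Gamma$ in the open set where the second inequality holds. Let $k=\lceil(\kappa+\eta)t/d\rceil$, so that $|r|^{-k}\le\eps$ on $\Gamma$.

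The function $x^*R_A(z)C$ is holomorphic on the Riemann sphere off $\Sigma_A$, and its values lie in a fixed space of dimension at most $\nu$. So at most $\nu kd$ linear conditions on $x$ ensure that $r^kx^*R_AC$ has no poles there. For such a unit vector $x$, the maximum principle on the compact subset $\{|r|\ge1\}$ of the sphere gives $\|x^*R_AC\|\le K|r|^{-k}$. Hence $\|x^*X_1\|\le K\eps$, at the cost of at most $\nu(\kappa+\eta)t+K$ conditions.

\medskip
\noindent\emph{Step 5: the terms $X_2$ and $X_3$.} Let $\Omega$ be a bounded open neighbourhood of $\Sigma_B$ whose closure misses $\Sigma_A$. Let $K_0\geq1$ bound $\|P\|$ on $\overline\Omega$, and put $\alpha=\max_{\Sigma_B}\rank P$. Choose a subspace $W$ of dimension $\dim_\eps\V_A$ that approximates $\V_A$ within $\eps$. For a unit vector $x\perp W$ in the space of $A_0$, we have $\|x^*P\|\le K_0\eps$ on $F_0$. We must extend this smallness to a neighbourhood of $\Sigma_B$ that does not depend on $\eps$.

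Let $h$ be the supremum of all subharmonic functions $u\le0$ on $\Omega$ with $u\le-1$ on $F_0$, and let $h^*$ be its upper semicontinuous regularization. The function $t^{-1}\log(\|x^*P\|/K_0)$ belongs to this family. Therefore
\[
\|x^*P\|\le K_0\eps^{1-\eta}\quad\text{on the open set }O_1=\{z\in\Omega:h^*(z)<-1+\eta\}.
\]
By the Brelot--Cartan theorem, $h^*=h$ outside a polar set \cite[Section 3.4]{Ran}. Since $h\le-1$ on $F_0$ and $\Sigma_B\setminus F_0$ is countable, the compact set $\Lambda=\Sigma_B\setminus O_1$ is polar.

If $\Lambda$ is empty, put $O_2=\emptyset$. Otherwise, the Fekete polynomials $p_j$ of $\Lambda$ are monic, have their zeros in $\Lambda$, and satisfy $\max_\Lambda|p_j|^{1/j}\to0$ \cite[Section 5.5]{Ran}. Thus there is a polynomial $p$ of some degree $d'$, with zeros in $\Lambda$, such that $|p|\ge1$ on $\partial\Omega$ and
\[
\Lambda\subset O_2=\{z\in\Omega:|p(z)|<e^{-d'/\eta}\}.
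\]
Let $k'=\lceil\eta t/d'\rceil$. By \eqref{eq:frame}, at most $\alpha k'd'$ further conditions on $x$ make $p^{-k'}x^*P$ holomorphic near $\overline\Omega$. The maximum principle then gives $\|x^*P\|\le K_0|p|^{k'}\le K_0\eps$ on $O_2$.

Now let $\Gamma$ surround $\Sigma_B$ in $O_1\cup O_2$. This set does not depend on $\eps$, so $\|x^*X_2\|\le K\eps^{1-\eta}$. We have imposed at most $\dim_\eps\V_A+\alpha\eta t+K$ conditions.

The integrand of $X_3$ vanishes near infinity. Up to sign, we may therefore integrate it over a cycle surrounding $\Sigma_A$ in $\IC\setminus\Sigma_B$. The same argument, applied to $Q(z)y$, gives $\|X_3y\|\le K\eps^{1-\eta}$ for unit vectors $y$ satisfying at most $\dim_\eps\V_B+\beta\eta t+K$ conditions, where $\beta=\max_{\Sigma_A}\rank Q$. Adding the three estimates proves \eqref{eq:goal} with $\gamma=\nu+\alpha+\beta$.
\end{proof}

\section{Applications}\label{S:app}

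\subsection{A formula for the exponential rate}

For many pairs, non-normality has no effect on the exponential rate.

\begin{corollary}\label{C:radius}
Assume either that $\sigma(A)\cap\sigma(B)=\emptyset$ and $\nu\ge1$, or that $(A,B)$ has no obstruction, the sets of eigenvalues of $A$ and $B^*$ have empty interior, and $\nu\ge2$. Then
\[
\lim_{n\to\infty}\ \sup\{s_n(X):X\in\D_\nu,\ \|X\|\le1\}^{1/n}=\exp\Big(-\frac1{\nu\cp(E,F)}\Big),
\]
where the right-hand side is $0$ if the capacity vanishes.
\end{corollary}
\begin{proof}
The assertion is equivalent to $N_\nu(\eps)/\log(1/\eps)\to\nu\cp(E,F)$. In the first case, $\V_A$ and $\V_B$ are empty. In the second, $A$ has no eigenvalue outside $\Sigma_l(A)$ and $B^*$ has none outside $\Sigma_l(B^*)$, so both sets span finite-dimensional spaces by \eqref{eq:finite}. For $\nu\ge2$ we apply Theorem \ref{T:rate}.

The assumption $\nu\ge2$ entered that theorem only through Lemma \ref{L:lift}. If the spectra are disjoint, the map $X\mapsto AX-XB$ has a bounded inverse \cite{BR}. It sends $U_mMV_m^*$ to within $o(1)$ of $U_m(D_aM-MD_b)V_m^*$, so the lemma then holds for $\nu=1$ as well.
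\end{proof}

\subsection{One normal coefficient}

The second question in \cite[Section 7]{CKS} concerns $\|A\|=1$ and a normal $B$ with spectrum inside the unit disc. It was posed in order to complete the case of one normal coefficient. For uniform decay the answer is as follows, wherever the spectrum lies.

\begin{corollary}\label{C:normal}
Let $A$ be bounded and $B$ be bounded and normal. Then \eqref{eq:decay} holds for some $K,c>0$ if and only if no accumulation point of $\sigma(B)$ is persistent for $A$, and no number is an eigenvalue of infinite multiplicity of both $A$ and $B$. In that case, for $\nu\geq2$,
\[
N_\nu(\eps)=\nu\cp(E,F)\log\frac1\eps+\dim_\eps\V_A+o\Big(\log\frac1\eps\Big).
\]
\end{corollary}
\begin{proof}
By the spectral theorem, $\ker(B-\lambda)^*=\ker(B-\lambda)$, and $\bar\lambda$ is persistent for $B^*$ exactly when $\lambda$ is an accumulation point of $\sigma(B)$. The equivalence follows from Theorems \ref{T:nodecay} and \ref{T:decay}. Since the points of $E$ are persistent for $A$, the set $E\cap\sigma(B)$ is finite when there is no obstruction. So $\V_B$ spans a finite-dimensional space, and Theorem \ref{T:rate} gives the formula.
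\end{proof}

The remaining eigenvector term can be of leading order.

\begin{example}
Let $S$ be the unilateral shift, and let $B$ be $\rho$ times the bilateral shift, where $0<\rho<1$. For $A=S$ and for $A=S^*$ we have $\sigma(B)\subset\sigma(A)$, but there is no obstruction. Here $E=\IT$ and $F=\rho\IT$. The function $z^{-k}$ and Jensen's formula give $Z_k(E,F)=\rho^k$.

If $A=S$, then $\V_A$ is empty. If $A=S^*$, it consists of the unimodular multiples of the vectors $\sqrt{1-\rho^2}\,(1,b,b^2,\dots)$ with $|b|=\rho$. These lie within $\rho^n$ of the span of $e_0,\dots,e_{n-1}$. Conversely, suppose that they lie within $\eps$ of a subspace $W$ of dimension $n$. Taking Fourier coefficients in $b$ shows that each $\sqrt{1-\rho^2}\,\rho^je_j$ does too. One of $e_0,\dots,e_n$ has distance at least $(n+1)^{-1/2}$ from $W$, so $\eps\ge\rho^n\sqrt{(1-\rho^2)/(n+1)}$. Hence, for $\nu\ge2$,
\[
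N_\nu(\eps)\sim\nu\,\frac{\log\eps}{\log\rho}\quad\text{if }A=S,\qquad N_\nu(\eps)\sim(\nu+1)\frac{\log\eps}{\log\rho}\quad\text{if }A=S^*.
\]
The operators $S$ and $S^*$ have the same spectrum, numerical range and pseudospectra, and $\|r(S)\|=\|r(S^*)\|$ for every rational $r$ with poles off the closed disc. None of these data can therefore determine the rate.
\end{example}

\subsection{Banded matrices}

A single pair of matrices has no obstruction, and the issue for matrices is whether the constants depend on the dimension. For an operator $T$ on $\ell^2(\mathbb N)$, let $T_m$ be its leading $m\times m$ section.

\begin{corollary}\label{C:banded}
Let $A$ and $B$ be bounded banded operators on $\ell^2(\mathbb N)$. If $(A,B)$ has no obstruction, then \eqref{eq:decay} holds on $\D_\nu(A_m,B_m)$ with constants independent of $m$. If it has an obstruction of type {\rm(a)}, then for every $n$
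\[
\lim_{m\to\infty}\sup\{s_n(X):X\in\D_2(A_m,B_m),\ \|X\|\le1\}=1.
\]
In particular, banded Toeplitz matrices with non-constant symbols $a$ and $b$ satisfy \eqref{eq:decay} uniformly in $m$ if and only if the curves $a(\IT)$ and $b(\IT)$ are disjoint.
\end{corollary}
\begin{proof}
Let $w$ bound the bandwidths. Padding with zeros maps $\D_\nu(A_m,B_m)$ into $\D_{\nu+2w}(A,B)$ and preserves singular values. The first claim thus follows from Theorem \ref{T:decay}. For the second, replace $A,B,f,g$ in \eqref{eq:bez} by their sections. The resulting matrices lie in $\D_2(A_m,B_m)$. They converge in norm to $X$, because $A_m\to A$ and $B_m^*\to B^*$ strongly. Finally, both one-sided essential spectra of a Toeplitz operator with continuous symbol $a$ equal $a(\IT)$, and this set has no isolated points when $a$ is not constant.
\end{proof}

One curve may enclose the other in this corollary, so the numerical ranges need not be disjoint.

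\section{Conclusion}

For bounded coefficients, a bound on the rank of $AX-XB$ forces uniform decay of the singular values, for every rank, exactly when the pair has no obstruction. The decay is then exponential, and \eqref{eq:rate} gives its worst-case rate for $\nu\ge2$. These results concern the worst right-hand side of a given rank, and the constant $K$ in \eqref{eq:decay} depends on generalized resolvents and may be large. We end with two open questions.
\begin{enumerate}
\item Does $\dim_\eps\V_A/\log(1/\eps)$ always converge when there is no obstruction? A potential-theoretic formula for this quantity would make \eqref{eq:rate} fully explicit.
\item Which pairs have uniform decay on $\D_1$? Example \ref{E:rankone} shows that this class is strictly larger than the one found here, while Corollary \ref{C:radius} gives the rate when the spectra are disjoint.
\end{enumerate}

\end{document}
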